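\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Bin stretching with migration on any number of hierarchical machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic semi-online makespan minimization on $m$ machines arranged in $h$ hierarchy levels. The optimal makespan is known, and a new job of size $p$ permits the migration of jobs of total size $M\cdot p$. Akaria and Epstein solved this problem for two machines, where the best competitive ratio tends to $1$ as $M$ grows.

We extend their result for large $M$ to any number of machines. For two levels with $a$ and $b$ machines, where $a$ and $b$ are fixed, the best ratio is $1+c/M+O(1/M^2)$, with $c=(1-\frac1m)(m-1+\frac{\min\{a,b\}}{\max\{a,b\}})$. For any system of machines we characterize the limit of the best ratio as $M$ grows. The limit is at most $\frac43$, it is reached within $\eps$ by a migration factor depending only on $h$ and $\eps$, and it equals $1$ if and only if $h\le2$. For three machines in three levels, the best ratio is $\frac{10}{9}+\Theta(1/M)$ for large $M$.
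\end{abstract}

\section{Introduction}

We consider $m$ machines of unit speed, partitioned into non-empty levels $1,\ldots,h$. Jobs arrive in a list. Job $j$ has a size $p_j>0$ and a hierarchy $g_j\in\{1,\ldots,h\}$, and it may run on any machine of levels $1,\ldots,g_j$. When $j$ arrives the algorithm must assign it, and it may also move earlier jobs of total size at most $M\cdot p_j$, where $M>0$ is the {\it migration factor}. The objective is the makespan, that is, the largest total size on a machine. In {\it bin stretching} the optimal makespan of the whole input is known beforehand, and it is scaled to $1$. For a given system of machines, we write $R(M)$ for the infimum of the competitive ratios of deterministic algorithms with migration factor $M$.

Akaria and Epstein \cite{AE} determined $R(M)$ for two machines in two levels, for every $M$. For $M\ge\frac52$ their result is
\[
R(M)=\frac{2M+5}{2M+3}=1+\frac{1}{M+3/2}.
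\]
In particular, this system has an {\it online approximation scheme}: $R(M)$ tends to $1$. We find the form that this result takes on more machines, and the exact point at which a scheme ceases to exist.

Our first result is for two levels with $a\ge1$ and $b\ge1$ machines. For every $M>0$ we prove
\[
1+\frac{c}{M+K}\ \le\ R(M)\ \le\ 1+\frac cM,
\qquad\mbox{where}\quad
c=\Bigl(1-\frac1m\Bigr)\Bigl(m-1+\frac{\min\{a,b\}}{\max\{a,b\}}\Bigr)
\]
and $K$ depends only on $a$ and $b$. Thus the coefficient $c$ is tight for every system with two levels. It equals $1$ for two machines, in agreement with \cite{AE}. It equals $\frac53$ for three machines, and $m-1$ for two levels of equal size.

Our second result is for an arbitrary system. We define an offline parameter $\rho$ of the system and prove that $\rho\le R(M)\le\rho+\frac mM$. Moreover, the ratio $\rho+\eps$ is achieved with a migration factor of $2^{\poly(h/\eps)}$, regardless of $m$. We show that $\rho=1$ exactly when $h\le2$. Hence the existence of a scheme is decided by the number of levels alone. We also give a polynomial time algorithm with ratio $\frac43$ and migration factor $3m$, so $\rho\le\frac43$ for every system.

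Our third result is for the smallest system that has no scheme, three machines in three levels. Here $\rho=\frac{10}9$, and for every $M>0$,
\[
\frac{10}{9}+\frac{8}{81M+333}\ \le\ R(M)\ \le\ \frac{10}9+\frac3M .
\]
All these bounds are aimed at large migration factors. For $m>2$ we do not find the exact value of $R(M)$ at each $M$, and for $m=2$ the formulas of \cite{AE} remain the more precise ones.

Bin stretching was introduced by Azar and Regev \cite{AR}, and online scheduling on hierarchical machines by Bar-Noy, Freund and Naor \cite{BFN}. The rule of sending a job to the highest machine that is not yet full goes back to the latter work. Without migration, the best ratio for bin stretching on two hierarchical machines is $\frac32$ \cite{PCL,AE}. If the optimal makespan is unknown, then no migration factor gives a ratio below $\frac32$, already on two machines \cite{AE2}. The offline problem has a $\frac43$-approximation and an approximation scheme, due to Ou, Leung and Li \cite{OLL}. An offline guarantee is not sufficient here, since the schedule must also leave room on the correct levels for later jobs that are too small to pay for migration.

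The migration factor is due to Sanders, Sivadasan and Skutella \cite{SSS}. They obtained a scheme for identical machines from the sensitivity theorem of Cook et al.\ \cite{CGST}, and we use their method to remove the dependence on $m$. Deppert et al.\ \cite{DFMV} showed that, with an unknown optimum and an unbounded number of identical machines, a scheme requires migration exponential in $1/\eps$. Like their proof, our lower bound for two levels uses an input with very few good schedules, though the constructions differ. Two further ideas are taken from \cite{AE}: rebuilding the schedule so that the upper level is as loaded as possible, and ending an input with tiny jobs that freeze the earlier decisions. Tiny jobs also rule out a scheme for machine covering \cite{SV,GSV}.

Section \ref{s:pre} fixes the notation and defines $\rho$. Sections \ref{s:two}, \ref{s:gen} and \ref{s:three} treat two levels, arbitrary systems and three machines, respectively. In each of them the upper bounds come first and the lower bounds follow.

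\section{Preliminaries}\label{s:pre}

Level $\ell$ has $m_\ell$ machines, and $k_\ell=m_1+\cdots+m_\ell$. The machines are numbered $1,\ldots,m$ by non-decreasing level. A job is written as a pair $(p_j,g_j)$, and $p(S)$ is the total size of a set $S$ of jobs. The load of a machine, or of a collection of levels, is the total size assigned to it. A schedule always respects the hierarchies. A {\it packing} is a schedule of makespan at most $1$, and a set of jobs is {\it feasible} if it has a packing. Running time is not restricted unless we say so.

The next lemma allows us to use any feasible input in a lower bound.

\begin{lemma}\label{l:pad}
An algorithm of competitive ratio at most $r$ has makespan at most $r$ after every job of every feasible input.
\end{lemma}
\begin{proof}
Fix a packing of the jobs seen so far, and let $p_{\min}$ be their smallest size. Continue with jobs of hierarchy $h$, each smaller than $p_{\min}/M$, that fill every machine of this packing to exactly $1$. The optimal makespan is now $1$, and none of the earlier jobs could be moved.
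\end{proof}

For a feasible set $J$, let $\lambda_\ell(J)$ be the minimum load of levels $1,\ldots,\ell$ over all packings of $J$. For $F\subseteq J$, restricting a packing of $J$ to $F$ shows that
\begin{equation}\label{e:room}
\lambda_\ell(F)+p(\{j\in J\setminus F: g_j\le\ell\})\le k_\ell .
\end{equation}
The minima for different values of $\ell$ may require different packings. We measure how well one schedule can serve all of them. For $r\ge1$, a schedule of $J$ is {\it $r$-safe} if its makespan is at most $r$ and, for every $\ell$, the load of levels $1,\ldots,\ell$ is at most
\[
\lambda_\ell(J)+(r-1)k_\ell .
\]
Let $\rho$ be the infimum of all $r\ge 1$ such that every feasible set has an $r$-safe schedule. It depends only on $(m_1,\ldots,m_h)$. Every packing is $2$-safe, so $\rho\le2$. A set of jobs has finitely many schedules, so every feasible set has a $\rho$-safe schedule. The condition for $\ell=h$ always holds. Therefore, if $h\le2$, a packing that attains $\lambda_1(J)$ is $1$-safe, and $\rho=1$.

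\section{The case $\boldsymbol{h=2}$}\label{s:two}

Let $a=m_1$, $b=m_2$, $\alpha=\min\{a,b\}$ and $\beta=\max\{a,b\}$. We call the level with $\alpha$ machines {\it narrow} and the other one {\it wide}, breaking a tie arbitrarily. Define
\[
\Gamma=m-1+\frac\alpha\beta\le m,\qquad c=\frac{m-1}{m}\cdot\Gamma .
\]
The two factors of $c$ have separate roles. Rebuilding the schedule never requires moving more than $\Gamma$, and jobs of size at most $t$ can be placed without migration at a loss of $\frac{m-1}{m}t$. The lower bound forces both worst cases in a single input.

\subsection{An algorithm}

Let $t=\Gamma/M$ and $\mu=c/M=\frac{m-1}mt$.

\medskip\noindent\textbf{Algorithm \textit{A}}

\noindent For each arriving job $j$, perform the first step that applies.
\begin{enumerate}
\item If $p_j>t$, let $J$ be the set of all jobs so far, including $j$. Among the packings of $J$ in which level $1$ has load $\lambda_1(J)$, switch to one that requires the least migration.
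\item If $g_j=2$ and some machine of level $2$ has load at most $1+\mu-p_j$, assign $j$ to such a machine.
\item Assign $j$ to a least loaded machine of level $1$.
\end{enumerate}

\begin{lemma}\label{l:Aload}
The makespan of Algorithm $A$ never exceeds $1+\mu$.
\end{lemma}
\begin{proof}
Only step 3 can create a larger load. Suppose that it does so for job $j$. Before the assignment every machine of level $1$ had load above $1+\mu-p_j$. Since $p_j\le t$, the load of level $1$ after the assignment is more than
\[
a(1+\mu)-(a-1)t .
\]
Let $F$ be the set of jobs packed in the last application of step 1, or the empty set if there was none. No load has decreased since then.

Suppose that a job of hierarchy $2$ outside $F$, possibly $j$, was assigned in step 3. Then every machine of level $2$ has load above $1+\mu-t$. The total size of the jobs exceeds $m(1+\mu)-(m-1)t=m$, which is impossible.

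Otherwise, the load of level $1$ is $\lambda_1(F)$ plus the total size of the jobs of hierarchy $1$ outside $F$. By (\ref{e:room}) it is at most $a$. This is a contradiction as well, because $a\mu=at-\frac amt\ge(a-1)t$.
\end{proof}

\begin{lemma}\label{l:Amig}
Step 1 migrates jobs of total size at most $\Gamma$.
\end{lemma}
\begin{proof}
The earlier jobs have total size $V\le m-p_j$. If $\alpha=\beta$, then $\Gamma=m$ and the claim follows. Assume that $\alpha\le\beta-1$, and fix one of the packings allowed in step 1.

The narrow level has load at most $\alpha(1+\mu)$ in the current schedule, and at most $\alpha$ in the packing. Thus earlier jobs of total size at least $V-\alpha(2+\mu)$ are on the wide level in both. Shift the contents of the machines of the wide level cyclically in the packing. This gives $\beta$ allowed packings, and each of these jobs keeps its current machine in exactly one of them. For some shift, the migrated size is therefore at most
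\[
V-\frac{V-\alpha(2+\mu)}{\beta}
\le\Bigl(1-\frac1\beta\Bigr)m+\frac{2\alpha}\beta+\frac{\alpha\mu-(\beta-1)p_j}{\beta}
=\Gamma+\frac{\alpha\mu-(\beta-1)p_j}{\beta}.
\]
The last fraction is negative, since $\mu<t<p_j$.
\end{proof}

Step 1 is applied only when $Mp_j>\Gamma$, so the two lemmas give the following.

\begin{theorem}\label{t:A}
For $h=2$ and every $M>0$, Algorithm $A$ has migration factor at most $M$ and competitive ratio at most $1+c/M$.
\end{theorem}

\subsection{A lower bound on the competitive ratio for $\boldsymbol{h=2}$}

The input starts with $m^2$ jobs, one for each cell of an $m\times m$ matrix. Their sizes will force a good schedule to group them either by rows or by columns. An index $u\in\{1,\ldots,m\}$ is said to belong to the level of machine $u$. Define
\[
X_{uv}=\begin{cases}
0&\mbox{if $u$ and $v$ belong to the narrow level,}\\
(\beta-\alpha)/\beta^2&\mbox{if $u$ and $v$ belong to the wide level,}\\
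1/\beta&\mbox{otherwise.}
\end{cases}
\]
Every row and every column of $X$ sums to $1$. For a matrix $Y$ and a set $S$ of cells, $Y(S)$ denotes the sum of the entries of $Y$ in $S$.

\begin{lemma}\label{l:Z}
There is an integer matrix $Z$ with zero row sums and zero column sums, such that $Z_{uv}>0$ whenever $X_{uv}=0$, and such that $Z(S)=0$ only if $S$ is a union of rows or a union of columns.
\end{lemma}
\begin{proof}
Let $L$ be the space of real matrices with zero row and column sums. The positivity requirement defines an open subset of $L$. This subset is non-empty, as it contains the matrix with entries $\frac1m-X_{uv}$.

Suppose that $Y(S)=0$ for all $Y\in L$, and let $\chi$ be the indicator matrix of $S$. Take the matrix $Y$ with $+1$ at $(u,v)$ and $(u',v')$, with $-1$ at $(u,v')$ and $(u',v)$, and with zeros elsewhere. It gives $\chi_{uv}-\chi_{u'v}=\chi_{uv'}-\chi_{u'v'}$. Hence any two rows of $\chi$ differ by a constant. If some row contains both $0$ and $1$, then all rows are equal and $S$ is a union of columns. Otherwise $S$ is a union of rows.

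Thus, for each of the finitely many other sets $S$, the equation $Y(S)=0$ defines a proper subspace of $L$. Choose a rational point of the open subset outside these subspaces, and clear the denominators.
\end{proof}

Fix such a matrix $Z$, let $z=\sum_{u,v}|Z_{uv}|$, and put
\[
K=m(m+4)(z+1)\beta^2 .
\]
This constant depends only on $a$ and $b$. For the rest of this section let
\[
t=\frac{\Gamma}{M+K},\qquad s=(m+4)t,\qquad e_1=t+\frac tm,\qquad e_2=\cdots=e_m=\frac tm .
\]
Then $\sum_ve_v=2t$. Since $t<m/K$, we also have $s(z+1)<1/\beta^2$.

The job of cell $(u,v)$ has size $X_{uv}+sZ_{uv}$ if $u<m$, and size $X_{mv}+sZ_{mv}-e_v$ if $u=m$. Every non-zero entry of $X$ is at least $1/\beta^2$, so all sizes are at least $s-2t>0$. The jobs of the cells $(1,1),\ldots,(a,a)$ have hierarchy $1$, and all others have hierarchy $2$. We call these $m^2$ jobs the {\it matrix jobs}. Row $m$ has total size $1-2t$, every other row has total size $1$, and column $v$ has total size $1-e_v$.

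In a {\it row schedule}, the matrix jobs of each machine form one row, whose index belongs to the level of that machine. A {\it column schedule} is defined in the same way with columns. Both are packings of the matrix jobs.

\begin{lemma}\label{l:rigid}
Every schedule of the matrix jobs with makespan at most $1+t$ is a row schedule or a column schedule.
\end{lemma}
\begin{proof}
Let $S$ be the set of cells on some machine. The total size of the matrix jobs is $m-2t$, so the load of this machine lies in $[1-(m+1)t,\,1+t]$. It differs from $X(S)+sZ(S)$ by at most $2t$, and hence
\[
|X(S)-1+sZ(S)|\le(m+3)t<s .
\]
It follows that $|X(S)-1|<s(z+1)<1/\beta^2$. As $X(S)$ is a multiple of $1/\beta^2$, we get $X(S)=1$. The displayed inequality now gives $Z(S)=0$. By Lemma \ref{l:Z} and $X(S)=1$, the set $S$ is a single row or a single column.

Every row meets every column, so either all machines hold rows or all hold columns. Each of the first $a$ rows, and each of the first $a$ columns, contains a job of hierarchy $1$. These occupy the $a$ machines of level $1$, and the others are on level $2$.
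\end{proof}

\begin{lemma}\label{l:far}
Passing from a row schedule to a column schedule, or back, requires migrating a total size of more than $Mt$.
\end{lemma}
\begin{proof}
Each machine keeps just one matrix job, and both indices of its cell belong to the level of the machine. The kept jobs thus have total size at most $\beta\cdot\frac{\beta-\alpha}{\beta^2}+sz$. The migrated size is at least
\[
m-2t-\frac{\beta-\alpha}{\beta}-sz=\Gamma-(2+(m+4)z)t>\Gamma-Kt=Mt,
\]
as claimed.
\end{proof}

\begin{theorem}\label{t:twolow}
For $h=2$ and every $M>0$, it holds that $R(M)\ge1+\frac{c}{M+K}$. Consequently, for fixed $a$ and $b$ we have $R(M)=1+\frac cM+O(1/M^2)$.
\end{theorem}
\begin{proof}
Note that $1+\frac c{M+K}=1+t-\frac tm$. Suppose that an algorithm has a smaller ratio, and present the matrix jobs. All further jobs will have size $t$, and the input will stay feasible. By Lemmas \ref{l:pad}, \ref{l:rigid} and \ref{l:far}, the algorithm either has a row schedule from now on, or has a column schedule from now on.

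In the first case, present the job $(t,1)$. The input is feasible, since this job fits next to column $1$ in a column schedule. For the algorithm, each machine of level $1$ holds a row of size $1$, so the makespan is $1+t$.

In the second case, present two jobs $(t,2)$. The input is feasible, since both fit next to row $m$ in a row schedule. If the algorithm puts one of them next to a column $v>1$, that machine has load at least $1-\frac tm+t$. If it puts both next to column $1$, the load there is $1-e_1+2t=1+t-\frac tm$.

Both cases contradict Lemma \ref{l:pad}. The last claim follows by Theorem \ref{t:A}.
\end{proof}

\section{The case of an arbitrary number of levels}\label{s:gen}

In this section we prove that $R(M)$ tends to $\rho$, that $\rho\le\frac43$, and that $\rho>1$ whenever $h\ge3$.

\subsection{An algorithm}

We begin with a rule for jobs that cannot pay for a new schedule. Fix a parameter $\theta\ge1$, and call level $\ell$ {\it full} if its load is at least $\theta m_\ell$. To {\it insert} a job $j$ means to assign it to a least loaded machine of the highest level among $1,\ldots,g_j$ that is not full. The load of this machine is then below $\theta+p_j$.

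The jobs that have arrived will be divided into {\it fixed} and {\it loose} jobs, where some loose jobs may be waiting to be assigned. We maintain two properties for every $\ell$.
\begin{itemize}
\item[(a)] The total size of the fixed jobs on levels $1,\ldots,\ell$, plus that of all loose jobs of hierarchy at most $\ell$, is at most $\theta k_\ell$.
\item[(b)] If a loose job of hierarchy at least $\ell$ is on a level below $\ell$, then level $\ell$ is full.
\end{itemize}

\begin{lemma}\label{l:insert}
If (a) and (b) hold, then any waiting loose job $j$ can be inserted, and both properties hold afterwards.
\end{lemma}
\begin{proof}
Suppose that levels $1,\ldots,g_j$ are full. Let $\ell\ge g_j$ be maximal such that levels $1,\ldots,\ell$ are full. Either $\ell=h$ or level $\ell+1$ is not full, so by (b) all loose jobs on levels $1,\ldots,\ell$ have hierarchy at most $\ell$. Since $j$ is waiting, (a) bounds the load of these levels by $\theta k_\ell-p_j$, a contradiction.

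The insertion does not affect (a). It preserves (b), since no load decreases and the levels skipped by $j$ are full.
\end{proof}

\noindent\textbf{Algorithm \textit{B}}

\noindent Let $\theta=\rho$. For each arriving job $j$:
\begin{enumerate}
\item If $p_j>m/M$, switch to a $\rho$-safe schedule of all jobs so far, and declare all of them fixed.
\item Otherwise, declare $j$ loose and insert it.
\end{enumerate}

\begin{theorem}\label{t:B}
For every system and every $M>0$, Algorithm $B$ has migration factor at most $M$ and competitive ratio at most $\rho+m/M$.
\end{theorem}
\begin{proof}
The set $F$ of fixed jobs always has a $\rho$-safe schedule, so (\ref{e:room}) gives (a). Property (b) is vacuous initially and after step 1. By Lemma \ref{l:insert} every insertion succeeds, and it creates a load below $\rho+m/M$. Step 1 migrates at most $m<Mp_j$.
\end{proof}

\subsection{An algorithm whose migration factor does not depend on $\boldsymbol{m}$}

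Let $1/\eps\ge2$ be an integer. In this subsection a job is {\it large} if its size exceeds $\eps$, and {\it small} otherwise. Large jobs are fixed and small jobs are loose. We round the size of every large job down to a multiple of $\eps^2$. The rounded size is at least $\eps$, so the true size is at most $1+\eps$ times the rounded one. Rounding keeps the input feasible. The algorithm maintains a $\rho$-safe schedule of the set $F'$ of rounded large jobs. In all other places, loads refer to the true sizes.

\medskip\noindent\textbf{Algorithm \textit{C}}

\noindent Let $\theta=(1+\eps)\rho$. An arriving small job is inserted. For an arriving large job $j$, perform all of the following steps.
\begin{enumerate}
\item Add $j$ to $F'$. Find a smallest set $U$ of machines such that a $\rho$-safe schedule of $F'$ can be obtained by redistributing $j$ and the large jobs of $U$ among the machines of $U$.
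\item Remove the small jobs from $U$, let them wait, and carry out this redistribution.
\item For $\ell=h,h-1,\ldots,2$: as long as level $\ell$ is not full and a small job of hierarchy at least $\ell$ is on a lower level, move such a job to a least loaded machine of level $\ell$.
\item Insert the waiting jobs one by one.
\end{enumerate}

Following \cite{SSS}, we bound $|U|$ by means of the next theorem.

\begin{theorem}[Cook, Gerards, Schrijver and Tardos \cite{CGST}]\label{t:cook}
Let $H$ be an integer matrix with $n$ columns, whose subdeterminants are at most $\Delta$ in absolute value. Suppose that $\max\{wy: Hy\le d,\ y\mbox{ integral}\}$ and $\max\{wy: Hy\le d',\ y\mbox{ integral}\}$ both have optimal solutions. Then for every optimal solution $y$ of the first program, the second has an optimal solution $y'$ with $\|y-y'\|_\infty\le n\Delta(\|d-d'\|_\infty+2)$.
\end{theorem}

\begin{lemma}\label{l:U}
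There is a number $Q=2^{\poly(h/\eps)}$ such that $|U|\le Q$ in every application of step 1.
\end{lemma}
\begin{proof}
In this proof, {\it bounded} means at most $2^{\poly(h/\eps)}$. The type of a large job consists of its rounded size and its hierarchy, so there are at most $h/\eps^2$ types. Let $n_\tau$ be the number of jobs of type $\tau$ in $F'$.

Given a capacity $\kappa\le2$, a configuration for level $\ell$ is a possibly empty multiset $C$ of types of hierarchy at least $\ell$, with total size $p(C)\le\kappa$. Let $C_\tau$ be the multiplicity of $\tau$ in $C$. The schedules of $F'$ with makespan at most $\kappa$ are described by the non-negative integer solutions of
\begin{equation}\label{e:ip}
\sum_Cy_{\ell,C}=m_\ell\quad\mbox{for all }\ell,\qquad\qquad
\sum_{\ell,C}C_\tau\, y_{\ell,C}=n_\tau\quad\mbox{for all }\tau .
\end{equation}
The rounded load of levels $1,\ldots,\ell$ is $f_\ell(y)=\sum_{i\le\ell}\sum_Cp(C)y_{i,C}$. For $\kappa=1$, the minimum of $f_\ell$ subject to (\ref{e:ip}) is $\lambda_\ell(F')$. For $\kappa=\rho$, the $\rho$-safe schedules are described by (\ref{e:ip}) together with
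\begin{equation}\label{e:ipsafe}
\eps^{-2}f_\ell(y)\le\bigl\lfloor\eps^{-2}\bigl(\lambda_\ell(F')+(\rho-1)k_\ell\bigr)\bigr\rfloor\quad\mbox{for all }\ell .
\end{equation}

A configuration has at most $2/\eps$ elements, so the number of variables is bounded. Apart from non-negativity there are $O(h/\eps^2)$ constraints, with integer coefficients of absolute value at most $2/\eps^2$. Hence all subdeterminants are bounded. The arrival of $j$ changes only the right-hand sides, and all these programs are feasible both before and after it.

The arrival increases a single $n_\tau$ by $1$. By Theorem \ref{t:cook} with $\kappa=1$, every $\lambda_\ell(F')$ changes by a bounded amount, and so does every right-hand side of (\ref{e:ipsafe}). Now apply the theorem to (\ref{e:ip}) and (\ref{e:ipsafe}), with $\kappa=\rho$ and a zero objective, starting from the solution $y$ of the current schedule. We obtain a new solution $y'$ for which $\|y-y'\|_1$ is bounded.

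For every $\ell$ and $C$, leave $\min\{y_{\ell,C},y'_{\ell,C}\}$ machines of level $\ell$ with configuration $C$ untouched. At most $\|y-y'\|_1$ machines remain. By (\ref{e:ip}), their large jobs together with $j$ have exactly the types needed for the remaining configurations of $y'$.
\end{proof}

\begin{lemma}\label{l:Cload}
Algorithm $C$ assigns all jobs, and its makespan never exceeds $\rho+3\eps$.
\end{lemma}
\begin{proof}
Let $\sigma_\ell$ be the total size of the small jobs of hierarchy at most $\ell$. By (\ref{e:room}) for the rounded input, the true size of the large jobs on levels $1,\ldots,\ell$ is at most
\[
(1+\eps)\bigl(\lambda_\ell(F')+(\rho-1)k_\ell\bigr)\le(1+\eps)(\rho k_\ell-\sigma_\ell)\le\theta k_\ell-\sigma_\ell .
\]
This is (a). Iteration $\ell$ of step 3 establishes (b) for $\ell$. Later iterations move jobs only among lower levels, so they preserve it. By Lemma \ref{l:insert}, all insertions succeed.

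After step 2 the machines of $U$ have load at most $\theta$. A small job is only ever added to a machine of load below $\theta$. All loads are therefore at most $\theta+\eps\le\rho+3\eps$.
\end{proof}

\begin{lemma}\label{l:Cmig}
The migration factor of Algorithm $C$ is at most $2^h(4Q+1)/\eps$.
\end{lemma}
\begin{proof}
Steps 2 and 4 move only jobs that were on $U$. By Lemma \ref{l:Cload}, their total size is at most $4Q$. Let $V_\ell$ be the size moved in iteration $\ell$ of step 3.

Suppose that level $\ell$ was not full when $j$ arrived. By (b), no small job of hierarchy at least $\ell$ was on a lower level, and none has been put there since. Thus $V_\ell=0$. If the level was full, it has lost at most $4Q+\sum_{i>\ell}V_i$ before iteration $\ell$, and the iteration stops once it is full again. In both cases
\[
V_\ell\le4Q+1+\sum_{i>\ell}V_i .
\]
The right-hand side at most doubles from one iteration to the next, so the total migrated size is at most $2^h(4Q+1)$. Finally, $p_j>\eps$.
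\end{proof}

After rescaling $\eps$, we have proved the following.

\begin{theorem}\label{t:C}
For every system with $h$ levels and every $0<\eps\le1$, there is an algorithm with competitive ratio at most $\rho+\eps$ and migration factor $2^{\poly(h/\eps)}$, independently of the number of machines.
\end{theorem}

Algorithms $B$ and $C$ receive $\rho$ as a parameter. Any $r\in[\rho,2]$ can be used in its place, and then $r$ replaces $\rho$ in the guarantees.

\subsection{An algorithm with competitive ratio $\boldsymbol{\frac43}$}

In this subsection a job is {\it large} if its size exceeds $\frac13$, and {\it small} otherwise. A large job has {\it weight} $1$ if its size is at most $\frac23$, and weight $2$ otherwise. Its {\it density} is its size divided by its weight, and it lies in $(\frac13,\frac23]$. In a packing, the large jobs of a machine have total weight at most $2$. Conversely, large jobs of total weight at most $2$ have total size at most $\frac43$. Let $G_j=k_{g_j}$, so that job $j$ may run on machines $1,\ldots,G_j$.

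\medskip\noindent\textbf{Algorithm \textit{D}}

\noindent For each arriving job $j$:
\begin{enumerate}
\item If $j$ is small, assign it to the machine of largest index among $1,\ldots,G_j$ whose load is below $1$, or to machine $1$ if there is none.
\item If $j$ is large, empty all machines and do the following for $i=m,m-1,\ldots,1$. List the unassigned large jobs that may run on machine $i$ by non-increasing density, and consider the first two (or all of them, if there are fewer). If one of these has weight $2$, give machine $i$ only the first such job. Otherwise give it all the considered jobs.

Afterwards, assign the small jobs one by one as in step 1.
\end{enumerate}

\begin{lemma}\label{l:greedy}
Step 2 assigns all large jobs. For every packing of the jobs so far and every $i$, the total size of large jobs that step 2 puts on machines $1,\ldots,i$ exceeds the corresponding size in the packing by at most $\frac13$.
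\end{lemma}
\begin{proof}
Fix $x\in(0,\frac23)$, and call a large job {\it dense} if its density exceeds $x$. Let $n_i$ be the weight of the dense jobs with $G_j=i$. Let $q_i(x)$ be the weight of the dense jobs with $G_j\ge i$ that the algorithm does not put on machines $i,\ldots,m$. Define $q_i^*(x)$ in the same way for the packing. Then $q_{m+1}=q^*_{m+1}=0$ and
\[
q_i^*\ge\max\{q^*_{i+1}+n_i-2,\ 0\}.
\]

The dense jobs form a prefix of the list of machine $i$, and their weight is $q_{i+1}+n_i$. Suppose that this weight is at least $2$. Then the first job is dense and has weight $2$, or the first two jobs are dense. Either way, machine $i$ receives dense jobs of weight $2$. If the weight is at most $1$, then $q_i\le1$. If in addition $x\le\frac13$, then all large jobs are dense, the list has at most one job, and $q_i=0$. Let $\eta(x)=0$ for $x\le\frac13$ and $\eta(x)=1$ otherwise. We have shown that
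\[
q_i\le\max\{q_{i+1}+n_i-2,\ \eta(x)\}.
\]
By downward induction, $q_i(x)\le q_i^*(x)+\eta(x)$ for all $i$. In particular $q_1(\frac13)\le q_1^*(\frac13)=0$, so all large jobs are assigned.

The size of a large job is its weight times its density. Hence the large jobs with $G_j>i$ that are on machines $1,\ldots,i$ have total size $\int_0^{2/3}q_{i+1}(x)\,dx$, and the same holds for the packing with $q^*_{i+1}$. The jobs with $G_j\le i$ are on these machines in both schedules. The difference is thus at most $\int_0^{2/3}\eta(x)\,dx=\frac13$.
\end{proof}

\begin{theorem}\label{t:D}
For every system, Algorithm $D$ runs in polynomial time, has migration factor at most $3m$, and has competitive ratio at most $\frac43$.
\end{theorem}
\begin{proof}
The running time is clear. Migration occurs only for $p_j>\frac13$, and its size is at most $m$. Every machine gets large jobs of total size at most $\frac43$. Machines $2,\ldots,m$ get a small job only while their load is below $1$, so their loads stay at most $\frac43$.

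Suppose that machine $1$ has load at least $1$. Let $i$ be maximal such that each of machines $1,\ldots,i$ has load at least $1$. If $i<m$, machine $i+1$ has had load below $1$ ever since the machines were last empty. Hence every small job on machines $1,\ldots,i$ has $G_j\le i$, and this also holds for $i=m$. Any packing of the current jobs has these small jobs on machines $1,\ldots,i$ too. By Lemma \ref{l:greedy}, the total load of machines $1,\ldots,i$ is at most $i+\frac13$. Machines $2,\ldots,i$ account for at least $i-1$, which leaves at most $\frac43$ for machine $1$.
\end{proof}

\subsection{Lower bounds on the competitive ratio}

\begin{theorem}\label{t:rho}
For every system and every $M>0$, it holds that $R(M)\ge\rho$.
\end{theorem}
\begin{proof}
Suppose that an algorithm has ratio $r$, where $1\le r<\rho$. Present a feasible set $J$ that has no $r$-safe schedule. By Lemma \ref{l:pad} the makespan of the algorithm is at most $r$. So for some $\ell$, its load on levels $1,\ldots,\ell$ exceeds $\lambda_\ell(J)+(r-1)k_\ell$.

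Take a packing that attains $\lambda_\ell(J)$. Continue with jobs of hierarchy $\ell$ that fill each of its first $k_\ell$ machines to exactly $1$, and that are too small to allow the migration of any job of $J$. Their total size is $k_\ell-\lambda_\ell(J)$. The input is feasible, but the algorithm has a load above $rk_\ell$ on $k_\ell$ machines, contradicting Lemma \ref{l:pad}.
\end{proof}

\begin{theorem}\label{t:h3}
If $h\ge3$, then $\rho\ge1+\min\{\frac1{9k_1},\frac2{9k_2}\}$.
\end{theorem}
\begin{proof}
Let $J$ contain the four jobs
\[
J_1=J_2=(\tfrac49,3),\qquad J_3=(\tfrac59,2),\qquad J_4=(\tfrac69,3).
\]
Add $m_\ell-1$ jobs $(1,\ell)$ for each $\ell\le3$, and $m_\ell$ jobs $(1,\ell)$ for each $\ell>3$. When every job of size $1$ is placed on the level of its hierarchy, one machine stays free in each of levels $1$, $2$ and $3$. These three machines can receive, in this order,
\begin{equation}\label{e:two}
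\{J_1\},\ \{J_2,J_3\},\ \{J_4\}\qquad\mbox{or}\qquad\{J_3\},\ \{J_4\},\ \{J_1,J_2\}.
\end{equation}
Hence $\lambda_1(J)\le k_1-1+\frac49$ and $\lambda_2(J)\le k_2-2+\frac{11}9$.

Consider an $r$-safe schedule with $r$ below the claimed bound, so that $r<\frac{10}9$. Every job of size $1$ is alone on its machine, and so is $J_4$. The jobs $J_1,J_2,J_3$ do not fit on one machine, so they use both remaining machines.

Level $1$ holds at least $k_1-1$ jobs of size $1$, and its load is below $k_1-1+\frac59$. As no machine is empty, one of its machines holds just $J_1$ or just $J_2$. The other of these two jobs shares a machine with $J_3$, and that machine is in level $1$ or $2$. These levels also hold at least $k_2-2$ jobs of size $1$. Their load is thus at least $k_2-2+\frac{13}9\ge\lambda_2(J)+\frac29$, and the schedule is not $r$-safe.
\end{proof}

Theorems \ref{t:B}, \ref{t:D}, \ref{t:rho} and \ref{t:h3}, together with $\rho=1$ for $h\le2$, give the classification.

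\begin{corollary}
For every system, $\lim_{M\to\infty}R(M)=\rho\le\frac43$. The system has a deterministic online approximation scheme if and only if it has at most two levels.
\end{corollary}

\section{The case $\boldsymbol{m=h=3}$ and comments}\label{s:three}

Here every level is a single machine. Theorem \ref{t:h3} gives $\rho\ge\frac{10}9$, and we show that the four jobs in its proof are the worst case.

\subsection{An upper bound on the competitive ratio}

\begin{lemma}\label{l:109}
For $m=h=3$, every feasible set $J$ has a $\frac{10}9$-safe schedule.
\end{lemma}
\begin{proof}
Let $T$ be the set of jobs on machine $3$ in a packing that attains $\lambda_2(J)$. All jobs of $T$ have hierarchy $3$, and $p(T)=p(J)-\lambda_2(J)\le1$. Since $\lambda_1(J)\le 1$, a schedule with loads $L_1,L_2,L_3$ is $\frac{10}9$-safe if
\[
L_1\le\lambda_1(J)+\tfrac19,\qquad L_2\le\tfrac{10}9,\qquad p(T)-\tfrac29\le L_3\le\tfrac{10}9 .
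\]

Consider the schedules $(S_1,S_2,S_3)$ with $p(S_1)\le\lambda_1(J)$, $p(S_2)\le1$ and $p(S_3)\le\frac{10}9$. A packing that attains $\lambda_1(J)$ is one of them. Choose one that maximizes $p(S_3)$. Let $T_i=T\cap S_i$, $t_i=p(T_i)$, $W=S_3\setminus T$ and $w=p(W)$. If $p(S_3)\ge p(T)-\frac29$, this schedule is safe. We may therefore assume that
\begin{equation}\label{e:w}
w<t_1+t_2-\tfrac29 .
\end{equation}

Case 1: $w\le t_i+\frac19$ for some $i\in\{1,2\}$. Move $T_1$ and $T_2$ to machine $3$, and move $W$ to machine $i$. Machine $3$ now holds exactly $T$, and each of the other loads grows by at most $\frac19$. The schedule is safe.

Case 2: $t_1+t_2\ge\frac89$. Put $T$ on machine $3$, $W$ on machine $2$, and all other jobs on machine $1$. By (\ref{e:w}) we have $w<1$. The load of machine $1$ is $p(S_1)+p(S_2)-t_1-t_2\le\lambda_1(J)+\frac19$. The schedule is safe.

Suppose that neither case applies. From $t_1+\frac19<w$ and (\ref{e:w}) we get $t_2>\frac13$, and symmetrically $t_1>\frac13$. As $p(T)\le1$, it follows that $t_3<\frac13$. From $t_1+t_2<\frac89$ we get $w<\frac69$, and also $t_i<\frac49$ for some $i\in\{1,2\}$. Exchange $T_i$ and $T_3$. The load of machine $i$ decreases. The load of machine $3$ strictly increases, to $w+t_i<\frac{10}9$. This contradicts the choice of $(S_1,S_2,S_3)$.
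\end{proof}

By Theorems \ref{t:B} and \ref{t:h3} we obtain the following.

\begin{theorem}
For $m=h=3$ it holds that $\rho=\frac{10}9$, and $R(M)\le\frac{10}9+\frac3M$ for every $M>0$.
\end{theorem}

\subsection{A lower bound on the competitive ratio for $\boldsymbol{m=h=3}$}

The term of order $1/M$ cannot be removed. To see this, we perturb the four jobs and use the fact that the final small jobs cannot be split.

\begin{theorem}
For $m=h=3$ and every $M>0$, it holds that $R(M)\ge\frac{10}9+\frac{8}{81M+333}$.
\end{theorem}
\begin{proof}
Let $d$ be the smallest integer with $4d-1>M$, so that $1\le d\le\frac{M+5}4$. Scale the sizes so that the known optimal makespan is $N=9d-2$. The input starts with
\[
J_1=J_2=(4d-1,3),\qquad J_3=(5d-1,2),\qquad J_4=(6d-1,3).
\]
Both schedules of (\ref{e:two}) have makespan at most $N$. All further jobs will have size $1$, so they do not allow the migration of these four jobs.

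Suppose that an algorithm has ratio below $1+d/N$. By Lemma \ref{l:pad}, its loads stay below $N+d=10d-2$. In particular, after the first four jobs $J_4$ is alone on its machine.

If machine $1$ holds $J_3$ or $J_4$, present $5d-1$ jobs $(1,1)$. They fit next to $J_1$ in the first schedule of (\ref{e:two}). The algorithm has a load of at least $10d-2$ on machine $1$, a contradiction.

Otherwise $J_3$ is on machine $2$, and so $J_4$ is on machine $3$. Machines $1$ and $2$ then hold $J_1,J_2,J_3$, of total size $13d-3$. Present $7d-2$ jobs $(1,2)$. They fit in the second schedule of (\ref{e:two}), where the first two machines have room for $4d-1$ and $3d-1$ of them. The algorithm has a total load of $20d-5$ on machines $1$ and $2$. The loads are integers, so one of them is at least $10d-2$, again a contradiction.

We conclude that
\[
R(M)\ge1+\frac d{9d-2}=\frac{10}9+\frac{2}{9(9d-2)}\ge\frac{10}9+\frac8{81M+333},
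\]
where the last step uses $d\le\frac{M+5}4$.
\end{proof}

\subsection{Comments}

If each of $m\ge4$ machines forms its own level, then Theorems \ref{t:D}, \ref{t:rho} and \ref{t:h3} give $\frac{10}9\le\rho\le\frac43$. We know of no system with $\rho>\frac{10}9$, and we leave open whether one exists. We also leave open whether the migration factor in Theorem \ref{t:C} can be made independent of $h$.

\begin{thebibliography}{99}

\bibitem{AE} I.~Akaria and L.~Epstein. Bin stretching with migration on two hierarchical machines. arXiv:2206.06102, 2022.

\bibitem{AE2} I.~Akaria and L.~Epstein. Online scheduling with migration on two hierarchical machines. {\it Journal of Combinatorial Optimization}, 44, 2022.

\bibitem{AR} Y.~Azar and O.~Regev. On-line bin-stretching. {\it Theoretical Computer Science}, 268:17--41, 2001.

\bibitem{BFN} A.~Bar-Noy, A.~Freund, and J.~Naor. On-line load balancing in a hierarchical server topology. {\it SIAM Journal on Computing}, 31:527--549, 2001.

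\bibitem{CGST} W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos. Sensitivity theorems in integer linear programming. {\it Mathematical Programming}, 34:251--264, 1986.

\bibitem{DFMV} M.~A. Deppert, D.~Fischer, C.~Mathwieser, and J.~Verschae. An exponential lower bound on the migration factor for online makespan scheduling. arXiv:2612.11324, 2026.

\bibitem{GSV} W.~G\'alvez, J.~A. Soto, and J.~Verschae. Symmetry exploitation for online machine covering with bounded migration. In {\it Proc.\ 26th European Symposium on Algorithms (ESA)}, 2018.

\bibitem{OLL} J.~Ou, J.~Y.-T. Leung, and C.-L. Li. Scheduling parallel machines with inclusive processing set restrictions. {\it Naval Research Logistics}, 55:328--338, 2008.

\bibitem{PCL} J.~Park, S.~Y. Chang, and K.~Lee. Online and semi-online scheduling of two machines under a grade of service provision. {\it Operations Research Letters}, 34:692--696, 2006.

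\bibitem{SSS} P.~Sanders, N.~Sivadasan, and M.~Skutella. Online scheduling with bounded migration. {\it Mathematics of Operations Research}, 34:481--498, 2009.

\bibitem{SV} M.~Skutella and J.~Verschae. Robust polynomial-time approximation schemes for parallel machine scheduling with job arrivals and departures. {\it Mathematics of Operations Research}, 41:991--1021, 2016.

\end{thebibliography}

\end{document}
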